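# ENVELOPE THEOREMS FOR SADDLE POINTS WITH BOREL PAYOFFS: A TRICHOTOMY

Claude

*Autonomous unpublished manuscript*

The envelope formula for maximization needs no structure on the choice set, but its standard version for saddle points assumes continuity in the strategies. This paper determines what is necessary. We study zero-sum games on Polish strategy spaces with bounded Borel payoffs, whose derivative in the parameter is bounded and equicontinuous in the parameter. We ask for conclusions that survive the addition of bounded Borel transfers and of one-player terms linear in the parameter. Every such game is of one of three kinds. In the first, the derivative is continuous in some finer Polish topologies, and the formula holds at all pure and mixed saddle points. In the second, the formula fails after some such addition, but an averaged formula holds along every Borel selection of saddle points. In the third, no formula is possible: transfers can change the slope of the value without changing the equilibrium strategies. Two forbidden patterns in the derivative separate the three kinds.

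KEYWORDS: Envelope theorem, saddle point, zero-sum game, payoff equivalence, descriptive set theory.

## 1. INTRODUCTION

THE ENVELOPE FORMULA recovers the value of a problem from the optimal choices and from the *marginal payoff*, the derivative of the objective in the parameter. Milgrom and Segal (2002) proved it for maximization over an arbitrary set, and argued that the hypotheses of an envelope theorem should not depend on how choices are labeled.

Their theorem for saddle points is of a different character. It gives both strategy sets second countable topologies and requires the marginal payoff to be continuous in each strategy. They show by example that some such assumption is needed. This leaves two questions. Which property of a game is the topology standing in for? And when that property fails, is the value still determined by equilibrium play?

This paper answers both questions for games with Polish strategy spaces, bounded Borel payoffs, and a bounded marginal payoff that is equicontinuous in the parameter. Like Milgrom and Shannon (1994), we obtain necessary conditions by asking for a conclusion to hold across a class of problems. Our class consists of the *variants* of a game. These add a transfer that depends on both strategies but not on the parameter, and terms linear in the parameter that each depend on one strategy.

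The idea can be seen in a small table. Let $(x(s),y(s))$ and $(x(t),y(t))$ be saddle points at nearby parameter values $s<t$, and suppose that the marginal payoffs are approximately

$$
\begin{array}{c|cc}
 & y(s) & y(t)\\ \hline
x(s) & c_0 & c_-\\
x(t) & c_+ & c_0
\end{array}
$$

The envelope formula predicts that the value has slope $c_0$. Optimality says only that the slope lies between $c_-$ and $c_+$. In a maximization problem each row is constant, so the three numbers agree. In a game they can disagree in two ways. If $c_-<c_+$ for all pairs in a continuum of strategies, as when the higher bid wins, we speak of a *ladder*. If $c_-=c_+\ne c_0$, as when identical messages are treated specially, we speak of a *matching*.

These are the only obstructions, and they have different consequences.

1. A game has neither pattern if and only if all its variants satisfy the envelope formula, and if and only if its marginal payoff is continuous in some finer Polish topologies (Theorem 2). In this sense the hypothesis of Milgrom and Segal is necessary.
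2. If a game has a matching but no ladder, the formula fails in a variant with unique saddle points. Along any Borel selection of saddle points, it is restored by averaging each player's strategy separately over nearby parameter values (Theorem 3).
3. If a game has a ladder, then on some interval one path of unique saddle points is compatible, under suitable transfers, with every value function whose slopes lie in a certain range (Theorem 3).

The patterns involve only pure strategies, while the conclusions also cover mixed ones.

Other work on envelope theorems has mostly supplied sufficient conditions under topological or convexity assumptions.[1] The characterizations that we know of concern a single decision maker. Sinander (2022) shows that the envelope formula is equivalent to a generalized first-order condition, and Heydenreich, Müller, Uetz, and Vohra (2009) characterize the allocation rules with unique payments. Triangular submatrices have been used to characterize the *existence* of a value in infinite win-lose games (Hanneke, Livni, and Moran (2021), Holzman (2023)). Our main external tool is a theorem of Lecomte (2007), which rests on the graph dichotomy of Kechris, Solecki, and Todorčević (1999).

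Section 2 begins with a sufficient condition for arbitrary strategy sets and then proves the trichotomy. Section 3 treats mechanism design with renegotiation, games with ties, and parameterized constraints. Section 4 notes what remains open.

[1] See Bonnans and Shapiro (2000), Morand, Reffett, and Tarafdar (2018), and Marimon and Werner (2021).

## 2. GENERAL RESULTS

A *game* is a function $f:X\times Y\times[0,1]\to\mathbb R$, where $X$ and $Y$ are nonempty sets. Its derivative in the parameter is written $f_t$. A pair $(x^*,y^*)$ is a *saddle point* at $t$ if $f(x,y^*,t)\le f(x^*,y^*,t)\le f(x^*,y,t)$ for all $x$ and $y$. The payoff at a saddle point equals

$$V(t)=\sup_{x\in X}\inf_{y\in Y}f(x,y,t).$$

Let $(x(s),y(s))$ and $(x(t),y(t))$ be saddle points at $s$ and $t$. Then $f(x(s),y(t),t)\le V(t)$ and $f(x(s),y(t),s)\ge V(s)$. Hence, whichever of $s$ and $t$ is larger,

$$f(x(s),y(t),t)-f(x(s),y(t),s)\le V(t)-V(s).\tag{1}$$

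A *selection* on an interval is a map $t\mapsto(x(t),y(t))$ that gives a saddle point for almost every $t$ in the interval. The game satisfies the *envelope formula* if, for every interval $[t',t'']$ and every selection on it,

$$V(t'')-V(t')=\int_{t'}^{t''}f_t(x(t),y(t),t)\,dt.\tag{2}$$

We first record what a failure of (2) implies about the marginal payoff.

**DEFINITION:** Let $b:X\times Y\to\mathbb R$. A family $(x(s),y(s))$ indexed by an uncountable set $S\subset\mathbb R$ is a *triangle* for $b$ if, possibly after replacing $b$ by $-b$ and possibly after reversing the order of $S$, there are $\alpha<\beta$ with

$$b(x(s),y(s))\ge\beta\ \text{ for all } s,\qquad b(x(s),y(t))\le\alpha\ \text{ for all } s<t.\tag{3}$$

Following Milgrom and Segal, call $f$ *equidifferentiable* if at every $t$ its difference quotients in the parameter converge uniformly on $X\times Y$.

**LEMMA 1:** *Let $f$ be equidifferentiable, let $(x(t),y(t))$ be a saddle point for each $t$ in a set $D$, and let $W:[0,1]\to\mathbb R$ agree with $V$ on $D$. Let $E$ be the set of $t\in D$ at which $W'(t)$ exists and differs from $f_t(x(t),y(t),t)$. If $E$ is uncountable, it has a subset $S$ such that $(x(s),y(s))_{s\in S}$ is a triangle for $f_t(\cdot,\cdot,t_0)$ for every $t_0\in S$.*

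PROOF: Suppose that $W'(t)<f_t(x(t),y(t),t)$ for uncountably many $t\in E$. For each such $t$, choose rationals $p<q$ strictly between these two numbers and put $\varepsilon=(q-p)/6$. Choose $n$ so that, whenever $0<|s-t|<1/n$,

$$\frac{W(t)-W(s)}{t-s}\le p,\qquad \sup_{x,y}\left|\frac{f(x,y,t)-f(x,y,s)}{t-s}-f_t(x,y,t)\right|\le\varepsilon .$$

Some uncountable set $S$ of diameter less than $1/n$ shares the same $(p,q,n)$. For distinct $s,t\in S$, the functions $f_t(\cdot,\cdot,s)$ and $f_t(\cdot,\cdot,t)$ are within $\varepsilon$ of the same difference quotient, and so within $2\varepsilon$ of each other.

Let $t_0\in S$ and $b=f_t(\cdot,\cdot,t_0)$. Then $b(x(s),y(s))\ge q-2\varepsilon=p+4\varepsilon$ on $S$. For $s<t$ in $S$, dividing (1) by $t-s$ gives $b(x(s),y(t))\le p+3\varepsilon$. This is (3).

If instead $W'(t)>f_t(x(t),y(t),t)$ uncountably often, the same argument, with (1) used for $s>t$, gives (3) with the sign and the order reversed. *Q.E.D.*

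A *rectangle* is a product of a subset of $X$ and a subset of $Y$. Call $b$ *countably rectangular* if, for every $\varepsilon>0$, countably many rectangles cover $X\times Y$ and $b$ varies by at most $\varepsilon$ on each.

**THEOREM 1:** *In the setting of Lemma 1, suppose that no $f_t(\cdot,\cdot,t)$ has a triangle. Then $E$ is countable. In particular, the envelope formula holds if $V$ is absolutely continuous. A function $b$ has no triangle if either*

(i) *it is countably rectangular, or*

(ii) *one of the two strategy sets has a second countable topology in which $b$ is continuous in that strategy, for each fixed strategy of the opponent.*

PROOF: The first two assertions follow from Lemma 1. Suppose that (3) holds.

Under (i), take $\varepsilon<\beta-\alpha$. Two pairs, with indices $s<t$, lie in the same rectangle. That rectangle also contains $(x(s),y(t))$, which contradicts (3).

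Under (ii), suppose that the topology is on $Y$. For each $s$ choose a basic open set that contains $y(s)$ and on which $b(x(s),\cdot)>\alpha$. Two indices $s<t$ receive the same set, so $b(x(s),y(t))>\alpha$, which again contradicts (3). The argument for $X$ is symmetric. *Q.E.D.*

Condition (ii) weakens the hypothesis of Milgrom and Segal's Theorem 4, whose use of countability the proof follows. One strategy set needs no structure at all, and the topology on the other may vary with $t$.

We now turn to necessity.

**DEFINITION:** A game is *regular* if $X$ and $Y$ are Polish spaces, each $f(\cdot,\cdot,t)$ is Borel, $f$ and $f_t$ are bounded, and the family $\{f_t(x,y,\cdot)\}$ is equicontinuous on $[0,1]$. A *variant* of $f$ is a game

$$g(x,y,t)=f(x,y,t)+a(x,y)+t\,[u(x)+v(y)],$$

where $a$, $u$, and $v$ are bounded Borel functions.

Variants are regular, and regular games are equidifferentiable and have Lipschitz value functions. A *mixed strategy* is a Borel probability measure, and $f(\mu,\nu,t)$ denotes the integral of $f$ against $\mu\otimes\nu$. The mixed extension is again equidifferentiable with a Lipschitz value function. We write $V$ for the value function of whichever game is under discussion.

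Let $C=\{0,1\}^{\mathbb N}$, with the product topology, the lexicographic order, and digits $z_0,z_1,\dots$. A *cylinder of length $n$* consists of the sequences with given first $n$ digits. A *Cantor set* is a homeomorphic copy of $C$.

**DEFINITION:** Let $\xi:C\to X$ and $\eta:C\to Y$ be Borel maps. They form a *ladder* for $b$ if there are $\alpha<\beta$ with

$$b(\xi(z),\eta(w))\le\alpha\quad\text{and}\quad b(\xi(w),\eta(z))\ge\beta\qquad\text{whenever } z<w.$$

They form a *matching* for $b$ if, possibly after replacing $b$ by $-b$, there are $\alpha<\beta$ with

$$b(\xi(z),\eta(z))\ge\beta\quad\text{and}\quad b(\xi(z),\eta(w))\le\alpha\qquad\text{whenever } z\ne w.$$

A game has a ladder, or a matching, if $f_t(\cdot,\cdot,t)$ has one for some $t$.

Since $C$ is order isomorphic to a subset of $\mathbb R$, a matching is a triangle. A ladder contains a triangle: keep uncountably many indices whose diagonal values lie on one side of $(\alpha+\beta)/2$.

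Adding $u(x)+v(y)$ to $b$ does not affect the existence of triangles, ladders, or matchings. To see this, keep an uncountable set of indices on which $u$ and $v$ each vary by less than $(\beta-\alpha)/4$. For ladders and matchings this set can be taken Borel, and it then contains an increasing continuous copy of $C$.[2]

[2] We use the following standard facts about Polish spaces, all in Kechris (1995). Borel sets have the Baire property. Uncountable Borel sets contain Cantor sets. A one-to-one Borel map has a Borel range and a Borel inverse. Countably many Polish topologies that refine a given one generate a Polish topology with the same Borel sets.

**THEOREM 2:** *For a regular game $f$, the following are equivalent.*

(a) *Every variant satisfies the envelope formula in pure strategies.*

(b) *Every variant satisfies the envelope formula in mixed strategies.*

(c) *The game has neither a ladder nor a matching.*

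(d) *Each $f_t(\cdot,\cdot,t)$ is countably rectangular.*

(e) *There are finer Polish topologies on $X$ and $Y$ in which $f_t$ is jointly continuous on $X\times Y\times[0,1]$.*

*If these conditions fail, then for each $\varepsilon>0$ there are a variant $g$ with $|u|,|v|\le\varepsilon$ and a nondegenerate interval $J$ with the following properties. At every $t\in J$, the variant has exactly one mixed saddle point $(x(t),y(t))$, and it is pure. Outside a countable subset of $J$, the difference $V'(t)-g_t(x(t),y(t),t)$ has a constant sign and is bounded away from zero.*

The proof uses two published theorems. For the second, fix binary strings $\sigma_n$ of length $n$, for $n\ge0$, such that every finite string is an initial segment of some $\sigma_n$; we take the sequence used by Lecomte.

*Galvin's theorem* (Kechris (1995, Theorem 19.7)). If the two-element subsets of a Cantor set are partitioned into finitely many Borel classes, then some Cantor subset has all its two-element subsets in one class.

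*Lecomte's theorem* (Lecomte (2007, Theorem 9 and Corollary 12)). Let $A$ and $B$ be disjoint Borel subsets of a product $X\times Y$ of Polish spaces. Then one of two alternatives holds. Either some set that contains $B$ and misses $A$ is open in a product of finer Polish topologies, or there are continuous maps $\xi:C\to X$ and $\eta:C\to Y$ such that, for all $z\in C$ and all $n$,

$$(\xi(z),\eta(z))\in B,\qquad(\xi(\sigma_n0z),\eta(\sigma_n1z))\in A .$$

We also need two lemmas. The first is a standard construction in the manner of Mycielski (1964).

**LEMMA 2:** *Let $G\subset C\times C$ be symmetric, Borel, and nonmeager in $U\times U$ for every cylinder $U$. Then some Cantor set has all its pairs of distinct points in $G$.*

PROOF: Choose an open set $O$ that differs from $G$ by a meager set, and dense open sets $O_0\supset O_1\supset\cdots$ with $O\cap\bigcap_nO_n\subset G$. The set $O$ meets every $U\times U$, and the diagonal is nowhere dense. Hence every cylinder contains two disjoint cylinders whose product lies in $O$.

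Start from $C$. At stage $n$, split each current cylinder in this way. Then shrink the finitely many new cylinders until the product of any two distinct ones lies in $O_n$. The points that survive all stages form a Cantor set. Any two of them, taken in a suitable order, lie in $O$ and in every $O_n$. *Q.E.D.*

The second lemma says that the strict form of (1) suffices for implementation by transfers. Pairwise conditions of this kind are familiar from two-agent implementation with renegotiation (Maskin and Moore (1999), Segal and Whinston (2002)).

**LEMMA 3:** *Let $h$ be a regular game. Let $x(\cdot)$ and $y(\cdot)$ be one-to-one Borel maps on an interval $J$, and let $W$ be a bounded continuous function on $J$ with*

$$h(x(s),y(t),t)-h(x(s),y(t),s)<W(t)-W(s)\qquad\text{for all } s\ne t.\tag{4}$$

*Then there is a bounded Borel function $a$ such that, at each $t\in J$, the game $h+a$ has value $W(t)$ and has $(x(t),y(t))$ as its only mixed saddle point.*

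PROOF: Let $a(x(s),y(t))$ be the average of

$$W(s)-h(x(s),y(t),s)\quad\text{and}\quad W(t)-h(x(s),y(t),t).$$

By (4), the first number is smaller than the second when $s\ne t$. Take $M>\sup|h|+\sup|W|$. Put $a(x,y)=M$ if only $x$ lies on its path, $a(x,y)=-M$ if only $y$ does, and $a(x,y)=0$ if neither does. The function $a$ is bounded and Borel.

In the game $g=h+a$ at parameter $t$, the pair $(x(t),y(t))$ pays $W(t)$. Every other $x$ pays strictly less against $y(t)$, and every other $y$ pays strictly more against $x(t)$. So the pair is a saddle point. Any mixed saddle point $(\mu,\nu)$ satisfies

$$W(t)\ge g(\mu,y(t),t)\ge g(\mu,\nu,t)\ge g(x(t),\nu,t)\ge W(t),$$

which forces $\mu$ and $\nu$ to be the point masses at $x(t)$ and $y(t)$. *Q.E.D.*

PROOF OF THEOREM 2: Condition (e) implies (d), because the finer topologies have countable bases. Condition (d) implies (c) by Theorem 1(i).

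Next, (e) implies (b). Under (e), the function $y\mapsto f_t(\mu,y,t)$ is bounded and continuous for every $\mu$. Hence $f_t(\mu,\cdot,t)$ is continuous in the topology of weak convergence, which is second countable. By Theorem 1(ii), the marginal payoff of the mixed extension has no triangle. Passing to a variant adds only one-player terms to it, so Theorem 1 gives (b).

Condition (b) implies (a), since pure saddle points are also mixed saddle points and both value functions are continuous.

Now suppose that (e) fails. We show that (c) fails and construct the variant described in the theorem, which violates (a).

*Step 1: A Cantor set with a gap at the diagonal.* Apply Lecomte's theorem to $A=\{b\le\alpha\}$ and $B=\{b\ge\beta\}$, for all $b=\pm f_t(\cdot,\cdot,t)$ with $t$ rational and all rationals $\alpha<\beta$.

Suppose that the first alternative always holds. In the Polish topologies generated by these countably many refinements, each $b$ is lower semicontinuous. Then $f_t(\cdot,\cdot,t)$ is continuous for rational $t$, and equicontinuity gives (e). So the second alternative holds for some $b=\pm f_t(\cdot,\cdot,t_0)$ and some $\alpha<\beta$.

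Write $H(z,w)=b(\xi(z),\eta(w))$ and $\gamma=(\alpha+\beta)/2$, and let

$$G=\{(z,w):H(z,w)\le\gamma\ \text{ or }\ H(w,z)\le\gamma\}.$$

If $G$ is nonmeager in every $U\times U$, Lemma 2 gives a Cantor set $P$ whose distinct pairs lie in $G$, while $H\ge\beta$ on the diagonal.

Otherwise $H>\gamma$ on a comeager subset of some $U\times U$. Choose $n$ so that all sequences beginning with $\sigma_n$ lie in $U$. Replace $\xi(z)$ by $\xi(\sigma_n0z)$ and $\eta(z)$ by $\eta(\sigma_n1z)$. The new function $H$ is at most $\alpha$ on the diagonal and exceeds $\gamma$ on a comeager subset of $C\times C$. Lemma 2, applied to the pairs at which both $H(z,w)$ and $H(w,z)$ exceed $\gamma$, gives a Cantor set $P$ on which $H>\gamma$ off the diagonal.

In both cases, for all distinct $z,w\in P$,

$$\max\{|H(z,w)-H(z,z)|,\ |H(w,z)-H(z,z)|\}\ge(\beta-\alpha)/2.\tag{5}$$

*Step 2: A normal form.* Put $\Phi(z,w)=f_t(\xi(z),\eta(w),\cdot)$. This is a Borel map into the continuous functions on $[0,1]$ with the supremum norm. By the Arzelà–Ascoli theorem, for each $n$ its range is covered by finitely many disjoint Borel sets of diameter at most $4^{-n}$.

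Classify each pair $z<w$ by the sets that contain $\Phi(z,w)$, $\Phi(w,z)$, $\Phi(z,z)$, and $\Phi(w,w)$. By Galvin's theorem, every Cantor subset of $P$ has a Cantor subset $Q$ for which each of

$$\{\Phi(z,w):z<w\text{ in }Q\},\quad\{\Phi(z,z):z\in Q\},\quad\{\Phi(w,z):z<w\text{ in }Q\}\tag{6}$$

has diameter at most $4^{-n}$.

Choose such a set for $n=0$. Given a set chosen at stage $n$, take two Cantor subsets of it, one entirely below the other and each inside a cylinder of length $n+1$. Thin both so that they have the property for $n+1$. The branches of this tree define an increasing continuous map from $C$ into $P$. Compose $\xi$ and $\eta$ with it. Now (5) holds on $C$, and the sets (6) have diameter at most $4^{-n}$ whenever $Q$ is a cylinder of length $n$.

As $Q$ runs through the cylinders containing $z$, the closures of the three sets (6) shrink to three functions, which we denote by $c_-(z,\cdot)$, $c_0(z,\cdot)$, and $c_+(z,\cdot)$. Each is jointly continuous in $(z,t)$, and $c_0(z,\cdot)=\Phi(z,z)$. If $z'<w'$ and both share their first $n$ digits with $z$, then

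$$\|\Phi(z',w')-c_-(z,\cdot)\|\le4^{-n},\qquad\|\Phi(w',z')-c_+(z,\cdot)\|\le4^{-n}.\tag{7}$$

Letting $w\to z$ in (5) shows that $c_-$, $c_0$, and $c_+$ are not all equal at $(z,t_0)$.

Suppose that $c_-\ne c_+$ at some $(z,t)$. Exchanging the digits 0 and 1 reverses the order and interchanges $c_-$ and $c_+$, so we may assume that $c_-<c_+$ there. By (7), a small cylinder around $z$ is a ladder for $f_t(\cdot,\cdot,t)$. Also, at least one of $c_-$ and $c_+$ differs from $c_0$ at $(z,t)$.

If instead $c_-=c_+$ everywhere, then both differ from $c_0$ at $(z,t_0)$, and a small cylinder is a matching for $f_t(\cdot,\cdot,t_0)$. Thus (c) fails.

In either case, continuity provides a cylinder $U$, an interval $J=[t_1,t_2)$, a number $\kappa>0$, and a choice $c\in\{c_-,c_+\}$ such that $c-c_0$ has a constant sign on $U\times J$ and

$$c_-\le c\le c_+,\qquad|c-c_0|\ge\kappa\qquad\text{on }U\times J.\tag{8}$$

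Shrink $U$ until its length $m$ satisfies $4^{-m}<\kappa$ and $4^{1-m}\le\varepsilon$.

Both $\xi$ and $\eta$ are then one-to-one on $U$. Indeed, if either took the same value at $z<w$, each of $\Phi(z,w)$ and $\Phi(w,z)$ would equal $c_0(z,\cdot)$ or $c_0(w,\cdot)$. By (7), one of them is within $4^{-m}$ of both $c(z,\cdot)$ and $c(w,\cdot)$. This contradicts (8).

*Step 3: The variant.* For $t\in J$, let $z(t)$ consist of the $m$ digits that define $U$, followed by the binary expansion of $(t-t_1)/(t_2-t_1)$ that does not end in ones. This map is strictly increasing, and it is continuous outside a countable set. Put $x(t)=\xi(z(t))$, $y(t)=\eta(z(t))$, and

$$\theta(t)=3\sum_{k\ge m}4^{-k}z_k(t),\qquad W(t)=\int_{t_1}^tc(z(r),r)\,dr .$$

Define $u(x(t))=\theta(t)$ and $v(y(t))=-\theta(t)$, and let $u$ and $v$ vanish elsewhere. They are Borel and bounded in absolute value by $4^{1-m}\le\varepsilon$. Let $h=f+t[u+v]$.

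Take $s<t$ in $J$, and let $n$ be the number of initial digits shared by $z(s)$ and $z(t)$. Then

$$\theta(t)-\theta(s)\ge3\Big(4^{-n}-\sum_{k>n}4^{-k}\Big)=2\cdot4^{-n}.$$

For $r\in[s,t]$, the sequence $z(r)$ has the same first $n$ digits. So (7) and (8) give

$$h_t(x(s),y(t),r)\le c(z(r),r)-4^{-n},\qquad h_t(x(t),y(s),r)\ge c(z(r),r)+4^{-n}.$$

Integrating over $[s,t]$ yields (4) for both orders of the two parameter values. Lemma 3 supplies a variant $g=h+a$ whose value on $J$ is $W$ and whose only mixed saddle points there are the pairs $(x(t),y(t))$.

The terms $u$ and $v$ cancel at these pairs, so $g_t(x(t),y(t),t)=c_0(z(t),t)$. Outside a countable set, $W'(t)=c(z(t),t)$. The conclusion follows from (8). *Q.E.D.*

The hypothesis of Milgrom and Segal's Theorem 4 is implied by (e), and it implies (c) by Theorem 1. For regular games it is therefore equivalent to all five conditions. Condition (d) expresses it in a form that is unchanged by any relabeling of either player's strategies.

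The closest antecedent of the equivalence of (c) and (e) is due to Lecomte (1993; see also 2007, Theorem 4). He considers sets that become the union of an open set and a closed set in a product of finer Polish topologies. Such a set can be made closed unless it contains a copy of the relation $\ne$ or $<$ on $C$. For general Borel sets, no countable list of forbidden relations characterizes those that can be made closed (Lecomte (2007, Theorem 5)). Step 1 escapes that obstacle because continuity is a two-sided requirement, which permits a change of sign.[3]

[3] The same patterns are unavoidable in finite zero-one matrices with many distinct rows; see Balogh and Bollobás (2005).

Example 4 of Milgrom and Segal, whose marginal payoff is $1$ for $x\ge y$ and $-1$ otherwise, has a ladder. The other pattern can occur without one.

**EXAMPLE 1:** Let $X=Y=[0,1]$ and

$$f(x,y,t)=(t-x)\mathbf 1\{x=y\}-(t-x)^2+(t-y)^2.$$

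The unique saddle point is $(t,t)$, and $V=0$. Yet $f_t=\mathbf 1\{x=y\}+2x-2y$ equals $1$ at that point. The game has a matching, because $\mathbf 1\{x=y\}$ does. If it had a ladder, so would $\mathbf 1\{x=y\}$. Four indices $z^1<z^2<z^3<z^4$ would then give $\xi(z^2)=\eta(z^1)=\xi(z^4)=\eta(z^3)$, although a ladder requires $\xi(z^2)\ne\eta(z^3)$.

The next two examples show that Theorem 2 needs both the one-player terms and the measurability assumption.

**EXAMPLE 2:** Let $X=Y=[0,1]$ and $f=tb$, where $b(x,y)=\mathbf 1\{x=y\}+|x-y|$. This game has a matching, but every game $f+a$ satisfies the envelope formula in pure strategies.

Otherwise Lemma 1 gives a triangle of saddle points. Only countably many of them lie off the diagonal, because that region is covered by countably many rectangles on which $b$ is continuous. The remaining ones have $x(s)=y(s)$, and these points are distinct by (3). Since $b$ is symmetric, (1) gives $V(t)-V(s)=(t-s)|x(t)-x(s)|$ for them. Choose three indices $r<s<t$ along which $x(\cdot)$ is monotone. Then $V(t)-V(r)$ exceeds $[V(t)-V(s)]+[V(s)-V(r)]$, which is absurd.

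**EXAMPLE 3:** Let $X=Y$ be the set of countable ordinals, and let $f=t\,\mathbf 1\{x\ge y\}$. In a triangle, $y(s)$ would be strictly monotone in $s$. This is impossible, since a well-ordered set of reals is countable. By Theorem 1, the envelope formula holds in pure strategies for all bounded $a$, $u$, and $v$.

However, the pairs $(s,s)$ satisfy (3) when indexed by the ordinals themselves. The counting arguments in the proof of Theorem 1 then show that $f_t$ is not countably rectangular, and is not continuous in either strategy for any second countable topology.

In Example 1, the formula fails because the two strategies are perfectly synchronized. This suggests a repair. Let $(\mu(t),\nu(t))$ be a Borel selection of mixed saddle points of a game $g$ on $[t',t'']$. Divide the interval into $2^n$ equal cells. Let $\mu^n(t)$ and $\nu^n(t)$ be the averages of $\mu(\cdot)$ and $\nu(\cdot)$ over the cell containing $t$. The *averaged envelope formula* is

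$$V(t'')-V(t')=\lim_{n\to\infty}\int_{t'}^{t''}g_t(\mu^n(t),\nu^n(t),t)\,dt.\tag{9}$$

In effect, the players act on independent and slightly noisy observations of the parameter.

Say that $f$ satisfies *payoff equivalence* if, whenever two games $f+a$ and $f+\tilde a$ with bounded Borel transfers share a Borel selection on an interval, their values differ by a constant on that interval.

**THEOREM 3:** *For a regular game $f$, the following are equivalent.*

(a) *The game has no ladder.*

(b) *Every variant satisfies (9) along every Borel selection of mixed saddle points.*

(c) *Payoff equivalence holds in mixed strategies.*

(d) *Payoff equivalence holds in pure strategies.*

*If these conditions fail, there are a nondegenerate interval $J$, a Borel path of pure strategy pairs on $J$, and numbers $p<q$ with the following property. Every function on $J$ whose difference quotients lie in $[p,q]$ is the value on $J$ of some game $f+a$ whose only mixed saddle points on $J$ are those of the path.*

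The proof needs a counterpart of Lemma 2 for measure, in the spirit of Mycielski (1967).

**LEMMA 4:** *Let $\Omega$ be a compact box in Euclidean space with its uniform distribution, and let $G\subset\Omega\times\Omega$ be symmetric and Borel. Then at least one of the following holds.*

(i) *Up to a null set, $\Omega$ is a countable disjoint union of Borel sets $A_k$ such that each $G\cap(A_k\times A_k)$ is null.*

(ii) *There is a continuous $\zeta:C\to\Omega$ with $(\zeta(z),\zeta(w))\in G$ whenever $z\ne w$.*

PROOF: Take a maximal disjoint family of Borel sets $A$ of positive measure with $G\cap(A\times A)$ null. The family is countable. If (i) fails, the complement $\Omega_0$ of its union has positive measure. By maximality, $G\cap(A\times A)$ has positive measure for every Borel $A\subset\Omega_0$ of positive measure.

Call a set $K\subset\Omega_0^k$ *good* if it is compact, has positive measure, and any two entries in different positions of any of its elements form a pair in $G$. Good sets exist for $k=1$.

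Any coordinate of a good set $K$ can be doubled. Writing $r$ for the other coordinates, consider

$$\{(\omega,\omega',r):(\omega,r)\in K,\ (\omega',r)\in K,\ (\omega,\omega')\in G\}.$$

Whenever the section of $K$ at $r$ has positive measure, so does the section of this set. By Fubini's theorem the set has positive measure, so it contains good sets of arbitrarily small diameter.

Doubling every coordinate in turn, we obtain good sets $K_n$ whose coordinates are indexed by the binary strings of length $n$ and whose diameters tend to zero. Keeping one of the two successors of each string projects $K_{n+1}$ into $K_n$.

For $z\in C$, project $K_n$ onto the coordinate given by the first $n$ digits of $z$. These nested compact sets shrink to a point $\zeta(z)$, and $\zeta$ is continuous. For $z\ne w$ and large $n$, the projections of $K_n$ onto the two corresponding coordinates are nested compact subsets of $G$. Their intersection is $(\zeta(z),\zeta(w))$. *Q.E.D.*

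**LEMMA 5:** *Let $b$ be a bounded Borel function with no ladder, and let $\mu(\cdot)$ and $\nu(\cdot)$ be any Borel families of mixed strategies on $J=[t',t'']$. Draw one of the $2^n$ cells of $J$ uniformly, and draw $s$ and $s'$ independently and uniformly from it. Then*

$$\mathbb E\,\big|b(\mu(s'),\nu(s))-b(\mu(s),\nu(s'))\big|\to0\qquad\text{as } n\to\infty.$$

PROOF: Let $\Omega=J\times[0,1]^2$, with points $\omega=(s,r_1,r_2)$. There are Borel maps $x(\omega)$, depending only on $(s,r_1)$, and $y(\omega)$, depending only on $(s,r_2)$, whose distributions given $s$ are $\mu(s)$ and $\nu(s)$ (Kallenberg (2002, Lemma 3.22)). Put

$$\Delta(\omega,\omega')=b(x(\omega'),y(\omega))-b(x(\omega),y(\omega')).$$

Divide each side of $\Omega$ into $2^n$ equal parts. Draw one of the resulting boxes uniformly, and draw $\omega$ and $\omega'$ independently and uniformly from it. The pairs $(s,s')$, $(r_1,r_1')$, and $(r_2,r_2')$ are independent of one another, and each single coordinate is uniform. Hence

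$$\mathbb E[\Delta\mid s,s']=b(\mu(s'),\nu(s))-b(\mu(s),\nu(s')).$$

Since $\Delta$ is bounded, it suffices to show that $\Pr(|\Delta|\ge\gamma)\to0$ for each $\gamma>0$. Apply Lemma 4 to the symmetric set $G=\{|\Delta|\ge\gamma\}$.

Suppose that (ii) holds, and put $\xi=x\circ\zeta$ and $\eta=y\circ\zeta$. Cover the range of $b$ by finitely many disjoint intervals of length $\gamma/3$. By Galvin's theorem, there is a Cantor set on which $b(\xi(z),\eta(w))$ lies in one fixed interval and $b(\xi(w),\eta(z))$ in another, for all $z<w$. The two intervals are at least $\gamma/3$ apart. Reversing the order if necessary, we obtain a ladder, contrary to assumption.

So (i) holds. The distribution of $(\omega,\omega')$ is absolutely continuous, and therefore

$$\Pr(G)\le1-\sum_k\Pr(\omega\in A_k,\ \omega'\in A_k).$$

The $k$th term is the mean square of the conditional probability of $A_k$ given the box. By martingale convergence it tends to the measure of $A_k$. These measures sum to one, so $\Pr(G)\to0$. *Q.E.D.*

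PROOF OF THEOREM 3: Assume (a). Let $g$ be a variant, with a Borel selection on $J=[t',t'']$. Then $g$ has no ladder. Given $t\in J$, let $\mathbb E_t$ denote expectation over independent uniform draws $s,s'$ from the cell containing $t$. Write

$$R(s,s')=\frac{V(s')-V(s)}{s'-s},\qquad\Gamma(s,s',t)=\big|g_t(\mu(s'),\nu(s),t)-g_t(\mu(s),\nu(s'),t)\big|.$$

Let $\delta_n$ be the supremum of the changes in $g_t$ as the parameter moves within a cell. By equicontinuity, $\delta_n\to0$. For almost all $s<s'$ in the cell of $t$, using (1) in both orders gives

$$g_t(\mu(s),\nu(s'),t)-\delta_n\le R(s,s')\le g_t(\mu(s'),\nu(s),t)+\delta_n .$$

So both marginal payoffs are within $\Gamma+\delta_n$ of $R$. Taking expectations,

$$\big|g_t(\mu^n(t),\nu^n(t),t)-\mathbb E_tR\big|\le\mathbb E_t\Gamma(s,s',t)+\delta_n.\tag{10}$$

Fix $\varepsilon>0$. By equicontinuity there is a finite set $F\subset J$ such that $\Gamma(s,s',t)\le\varepsilon+\sum_{\tau\in F}\Gamma(s,s',\tau)$ for all $s,s',t$. Apply Lemma 5 to $g_t(\cdot,\cdot,\tau)$ for each $\tau\in F$. Since $\varepsilon$ is arbitrary, the integral over $J$ of the right side of (10) tends to zero.

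Now let $t$ be a point at which $V$ is differentiable. On pairs $s,s'$ separated by at least $\varepsilon$ times the length of the cell, $R$ converges uniformly to $V'(t)$. The other pairs have probability at most $2\varepsilon$, and $R$ is bounded because $V$ is Lipschitz. So $\mathbb E_tR\to V'(t)$. By dominated convergence, $\int_J\mathbb E_tR\,dt\to V(t'')-V(t')$. Together with (10), this proves (b).

Condition (b) implies (c), because the right side of (9) does not involve the transfer. Clearly (c) implies (d).

Finally, let $(\xi,\eta)$ be a ladder for $f_t(\cdot,\cdot,t_0)$, and choose $\alpha<p<q<\beta$. By equicontinuity there is an interval $J=[t_1,t_2)$ such that

$$f_t(\xi(z),\eta(w),r)<p<q<f_t(\xi(w),\eta(z),r)\qquad\text{for } z<w,\ r\in J.\tag{11}$$

Let $z(t)$ be the binary expansion of $(t-t_1)/(t_2-t_1)$ that does not end in ones, and put $x(t)=\xi(z(t))$ and $y(t)=\eta(z(t))$. For $s<r<t$, the strategies $x(s)$ and $x(t)$ have different marginal payoffs against $y(r)$. So $x(\cdot)$ is one-to-one, and likewise $y(\cdot)$.

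If the difference quotients of $W$ lie in $[p,q]$, integrating (11) gives (4) with $h=f$. Lemma 3 then proves the last assertion. The choices $W(t)=pt$ and $W(t)=qt$ show that (d) fails. *Q.E.D.*

Theorem 3 shows that mixing cannot destroy payoff equivalence. A related principle is known for ladders indexed by the integers, whose absence is the double limit condition of Grothendieck (1952) and is preserved by randomization (see Ben Yaacov and Keisler (2009)). That principle does not apply here, since a game with no ladder in our sense may contain many countable ones.

## 3. APPLICATIONS

The first application interprets the trichotomy. The other two show how Lemma 1 and Theorem 1 apply when continuity in the strategies is unavailable.

### 3.1. *Mechanism Design with Renegotiation*

Two agents observe a state $t$ and send messages $x$ and $y$ from Polish spaces. A mechanism specifies a Borel decision $d(x,y)\in\{0,1\}$, such as who owns an asset, and a bounded Borel transfer $a(x,y)$ to the first agent. The agents then renegotiate to an efficient outcome, so their total payoff depends only on $t$. As in Segal and Whinston (2002), the equilibria of the message game are the saddle points of the first agent's payoff,

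$$\pi(d(x,y),t)+a(x,y).$$

Assume that $\pi$ is continuously differentiable in $t$ and that $\pi_t(1,t)\ne\pi_t(0,t)$ for some $t$.

**COROLLARY 1:** (i) *Payoff equivalence fails if and only if there are Borel maps $\xi$ and $\eta$ on $C$ such that $d(\xi(z),\eta(w))$ equals $1$ for $z>w$ and $0$ for $z<w$.*

(ii) *Every variant satisfies the envelope formula if and only if both $\{d=0\}$ and $\{d=1\}$ are countable unions of rectangles.*

*Both statements hold for pure and for mixed strategies.*

PROOF: At every $t$ the marginal payoff is an affine function of $d$, and at some $t$ its slope is nonzero. Apply Theorem 3 for (i), and condition (d) of Theorem 2 for (ii). *Q.E.D.*

By (i), a designer can change marginal incentives through transfers, while holding a Borel path of equilibrium play fixed, exactly when the decision rule contains an auction with a continuum of bids. In (ii), each rectangle is a public announcement that certifies the decision and that each agent can check against his own message, as in Mount and Reiter (1974). So the envelope formula is robust exactly when countably many announcements suffice to verify the decision.

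### 3.2. *Games with Ties*

Contests and games of timing often have ladders, because the marginal payoff jumps where the two actions tie. No envelope theorem covers all their variants. Particular equilibria can still be covered.

**COROLLARY 2:** *Let $(\mu(t),\nu(t))$ be any selection of mixed saddle points of a regular game. Then (2) holds along it if either*

(i) *all the strategies of one player in the selection are absolutely continuous with respect to a single $\sigma$-finite Borel measure, or*

(ii) *for almost every $t$, the discontinuity set of $f_t(\cdot,\cdot,t)$ is null for $\mu(t)\otimes\nu(t)$.*

PROOF: For (i), restrict that player to the absolutely continuous strategies. They form a separable space under the total variation norm, and the expected marginal payoff is continuous in that norm. The selected pairs remain saddle points. Apply Theorem 1, with $W$ equal to the value of the unrestricted game.

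For (ii), discard the exceptional parameter values. If (2) fails, Lemma 1 gives an uncountable set $S$ on which the selection is a triangle for each $f_t(\cdot,\cdot,t_0)$ with $t_0\in S$. The topology of weak convergence is separable and metrizable. Hence there are $t_0\in S$ and $s_k\in S\setminus\{t_0\}$ with $(\mu(s_k),\nu(s_k))\to(\mu(t_0),\nu(t_0))$.

Both $\mu(s_k)\otimes\nu(t_0)$ and $\mu(t_0)\otimes\nu(s_k)$ converge weakly to $\mu(t_0)\otimes\nu(t_0)$. By (ii), the integrals of $f_t(\cdot,\cdot,t_0)$ converge along both sequences to its integral at the limit. This contradicts (3). *Q.E.D.*

### 3.3. *Parameterized Constraints*

Let $X$ be an arbitrary set, and let $V(t)$, assumed finite, be the supremum of $\varphi(x,t)$ subject to $\psi(x,t)\ge0$, where $\psi$ takes values in $\mathbb R^k$. The Lagrangian is $L(x,y,t)=\varphi(x,t)+y\cdot\psi(x,t)$ for $y\in\mathbb R^k_+$. Its payoff at any saddle point is $V(t)$.

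**COROLLARY 3:** *Suppose that $\varphi$ and $\psi$ are equidifferentiable, and let $(x(t),y(t))$ be a saddle point of $L$ for each $t$ in a set $D$. Then*

$$V'(t)=\varphi_t(x(t),t)+y(t)\cdot\psi_t(x(t),t)$$

*at all but countably many $t\in D$ at which $V$ is differentiable. If $D=[0,1]$ and $\varphi_t$, $\psi_t$, and $y(\cdot)$ are bounded, then $V(t)-V(0)$ is the integral of this expression over $[0,t]$.*

PROOF: Restrict the multipliers to $\|y\|\le n$. The Lagrangian is then equidifferentiable, and $L_t$ is continuous in $y$. Apply Theorem 1(ii) on $\{t\in D:\|y(t)\|\le n\}$ with $W=V$, and take the union over $n$. Under the additional assumptions, (1) shows that $V$ is Lipschitz. *Q.E.D.*

Milgrom and Segal's Corollary 5(i) obtains the integral formula for continuous concave programs on compact convex sets with a strictly feasible point. Corollary 3 shows that, given equidifferentiability and bounded derivatives, structure on $X$ is needed only to produce saddle points with bounded multipliers.

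## 4. CONCLUSION

For regular games, the scope of the envelope method is governed by two patterns in the marginal payoff. Without either, the usual formula holds in every variant, and the marginal payoff is continuous in suitable topologies. A matching alone breaks that formula in some variant, but Borel equilibrium play still determines the value through an averaged formula. A ladder removes the determination itself.

These results classify a game together with its variants. An individual game with a ladder may satisfy the formula at its own equilibria, as Corollary 2 illustrates. We have not determined whether payoff equivalence in Theorem 3 extends to nonmeasurable selections, or what form the trichotomy takes when equicontinuity of the marginal payoff is weakened to equidifferentiability.
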